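# Undecidability of Local Convergence and Pseudomonotonicity for Variational Inequalities on the Class of Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Results on variational inequalities are carried from Hilbert spaces to symmetric Hadamard manifolds one at a time, by replacing differences of points with inverse exponential maps. We prove that no general procedure can tell which results survive in all finite dimensions. It is undecidable whether the extragradient method with small steps, applied to the manifold version of a given linear monotone operator, converges locally at a given solution on all these manifolds. It is undecidable whether a given method that coincides with the proximal point method in Hilbert spaces solves every solvable continuous pseudomonotone problem on them, when its auxiliary points start close together and move by small steps. It is also undecidable whether a given polynomial in squared distances, convex in Hilbert spaces, has a pseudomonotone gradient on all these manifolds of curvature at least −1. Each input depends on a single integer, and each failure already occurs on positive definite matrices.

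**Keywords:** variational inequality; pseudomonotone vector field; extragradient method; symmetric Hadamard manifold; undecidability

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set and $A:C\to H$ an operator. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge 0,\qquad \forall y\in C. \tag{1}$$

Many estimates used to analyze methods for (1) can be checked mechanically. An inequality that is linear in squared distances holds in all Hilbert spaces exactly when an associated matrix is positive semidefinite [2]. Computer-assisted convergence proofs rest on this fact [3,4].

In 2003, Németh [5] formulated the problem for a vector field $A$ on a closed geodesic convex subset $C$ of a Hadamard manifold $M$:

$$\text{find } x\in C \text{ such that } \langle Ax,\exp_x^{-1}y\rangle\ge0,\qquad\forall y\in C. \tag{2}$$

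We write $\Omega$ for its solution set. In 2005, Ferreira et al. [6] gave an extragradient-type method for monotone fields. In 2012 and 2013, Tang et al. [7,8] treated pseudomonotone fields. Hu et al. [9] later obtained rates under curvature bounds. In 2023, Ma and Wang [1] proposed a viscosity subgradient extragradient method, as part of the program of extending results from linear spaces to symmetric Hadamard manifolds. Without constraints and viscosity, their iteration is the extragradient method

$$y_n=\exp_{x_n}(-\lambda_nAx_n),\qquad x_{n+1}=\exp_{x_n}(-\lambda_nP_{x_n,y_n}Ay_n), \tag{3}$$

where $P_{x,y}$ is parallel transport from $y$ to $x$.

The analysis in [1] moves the iterates to planar comparison triangles and computes there. Such a triangle preserves the distances among three points, but convergence estimates involve more points. Kristály et al. [10] showed that some linearizations used in this literature force the manifold to be flat. This raises a basic question: *is there a general rule that determines which Hilbert space results remain true on symmetric Hadamard manifolds?*

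The closest earlier work concerns Gromov's problem of describing the finite subsets of CAT(0) spaces [11,12]. A recent preprint [13] proves that isometric embeddability into some CAT(0) space is undecidable. Arbitrary singular spaces are allowed there, and the conclusion does not pass to a prescribed class of smooth manifolds. It also does not address convergence or monotonicity. In algebra, undecidability is known for trace inequalities in matrices of all sizes [14] and for positivity in tensor products of free algebras [15].

Motivated by [1], we answer the question in the negative. For every recursively enumerable set $S$ of positive integers, we construct an estimate, a linear monotone operator, a proximal method and a convex function, each depending on an integer $k$. In Hilbert spaces they behave as expected for every $k$. On the class of finite dimensional symmetric Hadamard manifolds they do so exactly when $k\notin S$. The convergence statements are local. The estimate and the convexity statement assume curvature at least $-1$, and the estimate also assumes diameter at most $1$.

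As in [15], we attach to a machine a quantity that is nonnegative exactly when the machine does not halt. Encoding machines by module relations is classical [16], and so is Zassenhaus's observation that commutators near the identity are small. The new ingredient is an error bound for configurations of geodesic symmetries that is independent of the dimension. It either holds with one fixed constant, or fails with every constant in arbitrarily small balls.

## 2. Preliminaries

All manifolds are finite dimensional. On a Hadamard manifold $M$, put

$$\gamma(x,y;\theta)=\exp_x(\theta\exp_x^{-1}y),\qquad s_p(x)=\exp_p(-\exp_p^{-1}x).$$

We call $M$ *symmetric* if every $s_p$ is an isometry. Then $M$ is homogeneous, $d^2$ is real analytic, and the products $M^m$ are symmetric. After rescaling, the sectional curvature is at least $-1$.

The main example is the manifold $\mathbb P_N$ of real positive definite $N\times N$ matrices, with metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. Its curvature lies in $[-1/2,0]$. Invertible matrices act isometrically by $g\cdot X=gXg^{T}$, and

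$$s_P(X)=PX^{-1}P,\qquad s_Ps_I(X)=P\cdot X,\qquad \gamma(I,P;\theta)=P^\theta. \tag{4}$$

**Definition 1.** A vector field $A$ is *pseudomonotone* if $\langle Ax,\exp_x^{-1}y\rangle\ge0$ implies $\langle Ay,\exp_y^{-1}x\rangle\le0$.

**Definition 2.** Step sizes are *$\bar\lambda$-admissible* if $0<\inf\lambda_n\le\sup\lambda_n\le\bar\lambda$. Method (3) is *locally convergent* at a zero $p$ of $A$ if there is $\bar\lambda>0$ with the following property. For every $\rho>0$, all sequences with $\bar\lambda$-admissible steps that start sufficiently near $p$ stay in $B(p,\rho)$ and converge to a zero of $A$.

**Lemma 1** ([17]). *On a Hadamard manifold, $\exp_p^{-1}$ is nonexpansive and $d$ is convex on $M\times M$. For $\theta\in[0,1]$, the quantity*

$$D_\theta(x',x'';x)=(1-\theta)d^2(x,x')+\theta d^2(x,x'')-\theta(1-\theta)d^2(x',x'')$$

*is at least $d^2(x,\gamma(x',x'';\theta))$, and it vanishes at $x=\gamma(x',x'';\theta)$.*

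Now let $M$ be symmetric with curvature at least $-1$, and fix $o\in M$. We recall some facts from [18, Chapter IV]. The Lie algebra of the isometry group splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=T_oM$ and $\mathfrak k$ is an algebra of skew operators on $T_oM$. The map $\operatorname{Ad}s_o$ is $I$ on $\mathfrak k$ and $-I$ on $\mathfrak p$. For $U\in\mathfrak k$ and $u,u'\in\mathfrak p$,

$$[U,u]=Uu,\quad [u,u']=-R(u,u'),\quad \operatorname{Exp}(u)o=\exp_ou,\quad \operatorname{Exp}(2u)=s_{\exp_ou}s_o .$$

We use the norm $\|U+u\|=\|U\|_{\rm op}+|u|$. Polarization expresses the curvature tensor $R$ through sectional curvatures. Hence $\|[X,X']\|\le c_0\|X\|\|X'\|$ with an absolute constant $c_0$.

**Lemma 2.** *There is an absolute $\delta_0>0$ such that the following hold, with absolute implied constants.*

*(i) For all $X\in\mathfrak g$, $d(\operatorname{Exp}(X)o,o)\le|X_{\mathfrak p}|$. If $d(p,o)\le1$, then $d(\operatorname{Exp}(X)p,p)=O(\|X\|)$.*

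*(ii) If $\|X\|\le\delta_0$, then $\frac12\|[X,X']\|\le\|(e^{\operatorname{ad}X}-I)X'\|\le2\|[X,X']\|$.*

*(iii) If $\|X\|,\|X'\|\le\delta_0$, then $\operatorname{Exp}X\operatorname{Exp}X'=\operatorname{Exp}(X\ast X')$, where*

$$X\ast X'=X+X'+\tfrac12[X,X']+O\big(\|[X,[X,X']]\|+\|[X',[X,X']]\|\big).$$

*(iv) $\operatorname{Exp}$ is injective on the ball of radius $\delta_0$. We denote its inverse by $\log$.*

**Proof.** (i) The curve $t\mapsto\operatorname{Exp}(tX)o$ has constant speed $|X_{\mathfrak p}|$. For $p=\exp_ou$, apply this to $e^{-\operatorname{ad}u}X$.

(ii) This follows from the power series of $(e^t-1)/t$.

(iii) In Dynkin's form of the Baker–Campbell–Hausdorff series, the part of degree $j$ is a combination of right-nested brackets. The absolute values of its coefficients have sum at most $c^j$, with $c$ absolute. For $j\ge3$, the innermost three entries give zero or, up to sign, one of the two displayed double brackets. This proves convergence and the estimate. The group identity holds for $(tX,tX')$ with $t$ small, and extends to $t=1$ by analyticity.

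(iv) Decrease $\delta_0$ if necessary. Suppose $\operatorname{Exp}X=\operatorname{Exp}X'$, and put $V=(-X')\ast X$. Then $\operatorname{Exp}V$ is the identity, so $V$ is central by (ii). Thus $V_{\mathfrak k}$ annihilates $T_oM$ and is zero. Next, $\exp_oV_{\mathfrak p}=o$ gives $V=0$. But (iii) gives $V=X-X'+O(\delta_0\|X-X'\|)$, so $X=X'$. □

The next lemma is a local version of Ballantine's factorization [19].

**Lemma 3.** *For every neighborhood $\mathcal U$ of $I$ in $\mathbb P_N$, each real matrix sufficiently near $I$ is a product of four elements of $\mathcal U$.*

**Proof.** By polar decomposition, it suffices to write an orthogonal matrix near $I$ as a product of three positive definite matrices near $I$. Orthogonal block diagonalization reduces this to a plane rotation $O$ through a small angle $\varphi$. Put

$$P_1=\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix},\qquad P_2=\begin{pmatrix}1&t'\\t'&1\end{pmatrix},\qquad |t|=|t'|,\quad tt'=-\tan\varphi .$$

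The polar decomposition of $P_1P_2$ is $OP$ with $P$ near $I$. Hence $O=P_1P_2P^{-1}$. □

A *two-stack machine* has finitely many states, two disjoint finite alphabets $\Sigma_1,\Sigma_2$, and instructions $(q,a,a')\to(q',\sigma,\sigma')$. Here $a\in\Sigma_1$ and $a'\in\Sigma_2$ are letters, and $\sigma,\sigma'$ are words in the respective alphabets. There is at most one instruction for each $(q,a,a')$. It sends the configuration $(q,\alpha a,\beta a')$ to $(q',\alpha\sigma,\beta\sigma')$. The machine halts when no instruction applies. Since two stacks simulate a Turing tape, we have the following.

**Lemma 4** ([20]). *For every recursively enumerable $S\subset\{1,2,\dots\}$, there is a two-stack machine, with distinct letters $\mathsf e,\mathsf b\in\Sigma_1$ and $\mathsf f,\mathsf c\in\Sigma_2$, that halts from $(q_0,\mathsf{eb}^k,\mathsf f)$ if and only if $k\in S$.*

The last lemma adapts the Łojasiewicz arguments of [21,22].

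**Lemma 5.** *Let $F$ be real analytic on a symmetric Hadamard manifold, with $F(p)=0$ and $\nabla F(p)=0$. There are $r,\bar\lambda>0$ such that the following hold for (3) with $A=\nabla F$ and $\bar\lambda$-admissible steps.*

*(i) If $F\ge0$ near $p$, the method is locally convergent at $p$, and $\sum F(x_n)<\infty$ for all starting points sufficiently near $p$.*

*(ii) If $x_0\in B(p,r)$ and $F(x_0)<0$, the sequence leaves $B(p,r)$.*

**Proof.** By the Łojasiewicz inequality, there are $r,c>0$ and $\vartheta\in(0,1)$ such that $|\nabla F|\ge c|F|^\vartheta$ and $|F|\le1$ on $B(p,r)$. Let $L>0$ bound the Hessian on $B(p,2r)$, and put $\bar\lambda=1/(4L)$. For $x_n\in B(p,r)$, write $G_n=|\nabla F(x_n)|\le Ld(x_n,p)$. The transported gradient in (3) differs from $\nabla F(x_n)$ by at most $G_n/4$. Therefore

$$d(x_{n+1},x_n)\le\tfrac54\lambda_nG_n\le d(x_n,p),\qquad F(x_{n+1})\le F(x_n)-\tfrac12\lambda_nG_n^2 .$$

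In (ii), a sequence that stayed in the ball would have $G_n\ge c|F(x_0)|^\vartheta$. Then $F(x_n)\to-\infty$, which is impossible.

In (i), take $\rho\le r$ with $F\ge0$ on $B(p,2\rho)$, and suppose $x_n\in B(p,\rho)$. If $F(x_n)=0$, the sequence is stationary. Otherwise, concavity gives

$$F(x_n)^{1-\vartheta}-F(x_{n+1})^{1-\vartheta}\ge\tfrac12c(1-\vartheta)\lambda_nG_n .$$

The length of the path up to its first exit is thus $O(F(x_0)^{1-\vartheta})$. For $x_0$ near $p$ there is no exit, the sequence converges, and $\sum G_n<\infty$. Finally, $F(x_n)\le G_n/c$. □

## 3. Main Results

We use the following assumptions.

(C1) $S$ is a recursively enumerable set of positive integers, and a machine for $S$ is fixed as in Lemma 4.

(C2) $M$ is a symmetric Hadamard manifold.

(C3) $C\subset M$ is closed and geodesic convex, $A$ is continuous and pseudomonotone on $C$, and $\Omega\ne\emptyset$.

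We translate the machine first into linear equations, then into relations between isometries, and finally into squared distances.

**Linear equations.** Add three letters $\mathsf t,\mathsf y,\mathsf z$. The sets $\Sigma_1,\Sigma_2,\{\mathsf t\},\{\mathsf y\},\{\mathsf z\}$ are called *classes*. Each letter $a$ will act by a linear operator $T_a$. Write

$$T_{a_1\cdots a_j}=T_{a_1}\cdots T_{a_j},\qquad Y=I+T_{\mathsf y},\qquad Z=I+T_{\mathsf z}.$$

The unknown vectors are $v_q$, one for each state, and $w,w',\eta,\eta',v_\ast$. The equations are

$$T_{aa'}v_q=T_{\sigma\sigma'\mathsf t}v_{q'}\quad\text{for every instruction}, \tag{5}$$

$$T_{\mathsf b}\xi=T_{\mathsf c}\xi,\quad T_{\mathsf b}\xi'=T_{\mathsf c}Z\xi',\quad T_{\mathsf e}\xi'=T_{\mathsf e}\xi\quad\text{for }(\xi,\xi')=(w,w'),(\eta,\eta'), \tag{6}$$

$$T_{\mathsf f}(w'-Yw)=T_{\mathsf{fbz}}w,\qquad T_{\mathsf f}(w+\eta'-Y\eta)=T_{\mathsf f}v_{q_0},\qquad v_\ast=T_{\mathsf{ef}}w. \tag{7}$$

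Equations (5) run the machine. When $Y=Z^k$, Equations (6) and (7) select the input $k$.

We reduce this system to finitely many *elementary equations* of the forms

$$v'=(I+T_a)v,\qquad v''=v+v'. \tag{8}$$

To do so, expand $Y$ and $Z$, and move negative terms to the other side. Introduce unknowns for all intermediate products and partial sums, and identify the unknowns that stand for the two sides. An unknown $v''=T_av$ is introduced by the pair $v'=(I+T_a)v$, $v'=v+v''$. Every solution of (5)–(7) extends to the elementary system. Conversely, each of (5)–(7) is a finite sum of elementary equations multiplied on the left by operators $\pm T_u$, where $u$ is a possibly empty word.

**Relations.** Take a generator $g_a$ for every letter and a generator $h_v$ for every unknown. Impose

- $g_ag_{a'}=g_{a'}g_a$ for letters in different classes;
- $h_{v'}=g_ah_vg_a^{-1}$ for each equation of the first kind in (8);
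- $h_{v''}=h_vh_{v'}$ and $h_{v'}=h_vh_{v'}h_v^{-1}$ for each equation of the second kind.

The *relator* of a relation $g'=g$ is the word $r=g'g^{-1}$. The *test word* is

$$g_\ast=h_{v_\ast}^{-1}g_{\mathsf z}h_{v_\ast}g_{\mathsf z}^{-1}.$$

**Squared distances.** Let $\delta$ be the reciprocal of a large integer, to be chosen below. Given *free points* $o,o_1,\dots,o_J\in M$, define

$$p_i=\gamma(o,o_i;\delta)\quad(1\le i\le J),\qquad p_0=\gamma(o,p_1;1/k),\qquad \tau_i=s_{p_i}s_o .$$

Set $g_{\mathsf z}=\tau_0$ and $g_{\mathsf y}=\tau_1$. Let each remaining generator be a product of four further $\tau_i$, using disjoint sets of indices. This fixes $J$.

List the free points, the $p_i$, and all points met when the following are computed one symmetry at a time:

- $r(p)$, for every relator $r$ and every $p\in\{o,p_0,\dots,p_J\}$;
- $g_\ast(o)$ and $s_og_\ast^{-1}(o)$.

The length $m$ of the list does not depend on $k$. Each non-free entry $x$ is defined from two earlier entries, either as $\gamma(x',x'';\theta)$ or as $s_{x'}(x'')$.

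Now let $\mathbf x\in M^m$ be arbitrary, with its entries labelled by this list. Denote by $x_+$ and $x_-$ the entries labelled $g_\ast(o)$ and $s_og_\ast^{-1}(o)$. Let $\hat{\mathbf x}$ be the list computed exactly from the free entries of $\mathbf x$. Define $E_k(\mathbf x)\ge0$ as the sum of

- $D_\theta(x',x'';x)$ over entries of the first type;
- $D_{1/2}(x'',x;x')$ over entries of the second type;
- the squared distances between the entries labelled $r(p)$ and $p$.

For a positive integer $K$ divisible by $4\delta^{-2}$, put

$$Q_k(\mathbf x)=Kk^2E_k(\mathbf x)-d^2(x_+,o)=\sum_{i<j}a_{ij}(k)\,d^2(x_i,x_j). \tag{9}$$

The $a_{ij}$ are integer polynomials of degree at most two.

**Theorem 1.** *Assume (C1). The constants $\delta$ and $K$ can be chosen, depending only on the machine, so that the following hold.*

*(i) In every real Hilbert space, $Q_k\ge0$ and $\hat x_+=\hat x_-$ for all $k$.*

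*(ii) If $k\notin S$, $M$ satisfies (C2) with curvature at least $-1$, and $\operatorname{diam}\mathbf x\le1$, then*

$$Q_k(\mathbf x)\ge0,\qquad d(\hat x_+,\hat x_-)\le KE_k(\mathbf x).$$

*(iii) If $k\in S$, there is $N$ such that every neighborhood of $(I,\dots,I)$ in $\mathbb P_N^m$ contains a point $\mathbf x$ with $E_k(\mathbf x)=0$, $Q_k(\mathbf x)<0$ and $\hat x_+\ne\hat x_-$.*

**Proof.** In Steps 1–5, $M$ and $\mathbf x$ are as in (ii), and $\varepsilon=\sqrt{E_k(\mathbf x)}$. Implied constants depend only on the machine. The points $p_i$ and all isometries are the exact ones computed from the free entries. Steps 1–3 hold for every $k$.

**Step 1.** We show that $d(x_j,\hat x_j)=O(\varepsilon)$ for all $j$.

We argue by induction along the list. Entries of the first type are handled by Lemma 1. For an entry of the second type, let $\bar x$ be the midpoint of $x''$ and $x$. Then $x=s_{\bar x}(x'')$, $d(\bar x,x')\le\varepsilon$ and $d(\bar x,x'')\le1$. Lemma 2(i), with base point $\bar x$, gives

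$$d(x,\hat x)\le d(s_{\hat x'}s_{\bar x}x'',x'')+d(x'',\hat x'')=O\big(d(\bar x,\hat x')\big)+O(\varepsilon)=O(\varepsilon).$$

Consequently, every relator $r$ satisfies

$$d(rp,p)=O(\varepsilon),\qquad p\in\{o,p_0,\dots,p_J\}. \tag{10}$$

In a Euclidean space the $\tau_i$ are translations, so $g_\ast$ is the identity. Hence $\hat x_\pm=o$ and $d^2(x_+,o)=O(E_k)$. Finite subsets of Hilbert spaces are Euclidean, and (9) is homogeneous. This proves (i) for large $K$.

**Step 2.** We obtain an approximate solution of (5)–(7) in $\mathfrak g$.

We have $\tau_i=\operatorname{Exp}u_i$, where $u_i=2\exp_o^{-1}p_i$ and $\|u_i\|\le2\delta$. Only finitely many group words in the $\tau_i^{\pm1}$ are used below, and we call them *short*. By Lemma 2, they have logarithms of norm $O(\delta)$. Put

$$T_a=\operatorname{Ad}g_a-I,\qquad v=\log h_v .$$

Since $u_0=u_1/k$, we have $Z^j=e^{(j/k)\operatorname{ad}u_1}$. Fix $\delta$ so small that the logarithms of short words lie well inside the ball of Lemma 2, and

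$$\|T_a\|\le\tfrac14,\qquad \|Z^j-I\|\le\tfrac14\quad(0\le j\le k),\qquad Z^k=Y. \tag{11}$$

Define the seminorm $|X|_\ast=\max_i\|[u_i,X]\|$. Lemma 2(ii) and the identity

$$\operatorname{Ad}(gg')-I=\operatorname{Ad}g\,(\operatorname{Ad}g'-I)+(\operatorname{Ad}g-I)$$

show that, for every short word $g$,

$$\|(\operatorname{Ad}g-I)X\|+\|[\log g,X]\|=O(|X|_\ast). \tag{12}$$

Write a relator as $r=\operatorname{Exp}(u)\kappa$, where $u=\exp_o^{-1}(ro)$ and $\kappa$ fixes $o$. By (10) and Lemma 2(i),

$$|u|=O(\varepsilon),\qquad d(\kappa p_i,p_i)=d(rp_i,\operatorname{Exp}(u)p_i)=O(\varepsilon).$$

Since $\exp_o^{-1}$ is nonexpansive, $(\operatorname{Ad}\kappa-I)u_i=O(\varepsilon)$. Hence $(\operatorname{Ad}r-I)u_i=O(\varepsilon)$, and Lemma 2(ii) gives

$$|\log r|_\ast=O(\varepsilon). \tag{13}$$

If $r=g'g^{-1}$, then Lemma 2(iii), (12) and (13) give $\log g'=\log r+\log g+O(\varepsilon)$. Thus the two sides of every relation satisfy

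$$|\log g'-\log g|_\ast=O(\varepsilon). \tag{14}$$

For an equation of the first kind in (8), this says $|v'-(I+T_a)v|_\ast=O(\varepsilon)$.

For an equation of the second kind, put $\zeta=(e^{\operatorname{ad}v}-I)v'$. Then $|\zeta|_\ast=O(\varepsilon)$ by (14). The series of $t/(e^t-1)$ and (12) give

$$[v,v']=\zeta+O(\|[v,\zeta]\|)=\zeta+O(\varepsilon).$$

So $|[v,v']|_\ast=O(\varepsilon)$. By (12), both $[v,[v,v']]$ and $[v',[v,v']]$ are $O(\varepsilon)$. Lemma 2(iii) and (14) now give $|v''-v-v'|_\ast=O(\varepsilon)$.

By (12), each $T_a$ maps the residual of an elementary equation to a vector of norm $O(\varepsilon)$. It follows from (11) that the residual $\varrho$ of any equation in (5)–(7) satisfies

$$\|T_u\varrho\|=O(4^{-|u|}\varepsilon)\quad\text{for every nonempty word } u \text{ in the letters}. \tag{15}$$

**Step 3.** We show that letters from different classes may be interchanged.

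Let $r$ be the relator of $g_ag_{a'}=g_{a'}g_a$, and let $\zeta=\log r$. Then

$$T_aT_{a'}-T_{a'}T_a=(\operatorname{Ad}r-I)(I+T_{a'})(I+T_a). \tag{16}$$

For any letter $b$, the map $I+T_b$ is a Lie algebra automorphism, so

$$[\zeta,T_bX]=T_b[\zeta,X]-[T_b\zeta,X+T_bX].$$

By (12) and (13), $T_b\zeta$ and $[\zeta,v]$ are $O(\varepsilon)$ for every unknown $v$. Induction on $|u|$ yields

$$\|[\zeta,T_uv]\|=O\big((|u|+1)4^{-|u|}\varepsilon\big).$$

By (16) and Lemma 2(ii), interchanging two adjacent letters of $u$ from different classes changes $T_uv$ by $O(|u|4^{-|u|}\varepsilon)$. If $u'$ can be obtained from $u$ by such interchanges, at most $|u|^2$ are needed. Hence

$$T_uv=T_{u'}v+O(2^{-|u|}\varepsilon). \tag{17}$$

We now distinguish two cases.

**Case 1.** Suppose that $k\notin S$.

**Step 4.** We use the infinite run $(q_j,\alpha_j,\beta_j)_{j\ge0}$ that starts at $(q_0,\mathsf{eb}^k,\mathsf f)$.

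Put $V_j=T_{\alpha_j\beta_j\mathsf t^j}v_{q_j}$. Write $\alpha_j=\alpha a$ and $\beta_j=\beta a'$. The word $\alpha\beta\mathsf t^j$ is nonempty, even for $j=0$. Apply its operator to (5). By (15) and (17),

$$V_j=V_{j+1}+O(2^{-j}\varepsilon).$$

Also $\|V_j\|=O(4^{-j})$ by (11). Summing over $j$ gives

$$T_{\mathsf{eb}^k\mathsf f}\,v_{q_0}=O(\varepsilon). \tag{18}$$

**Step 5.** We pass from (18) to the test word.

Write $\xi_{i,l}=T_{\mathsf{eb}^i\mathsf{fc}^l}\xi$. From (6), (15) and (17),

$$\xi_{i+1,l}=\xi_{i,l+1}+O(2^{-i-l}\varepsilon),\qquad \xi'_{i+1,l}=Z\xi'_{i,l+1}+O(2^{-i-l}\varepsilon),$$

and $\xi'_{0,l}=\xi_{0,l}+O(2^{-l}\varepsilon)$. Combining these with (11), we obtain

$$\xi'_{i,0}=Z^i\xi_{i,0}+O\big((i+1)2^{-i}\varepsilon\big)=Z^i\xi_{i,0}+O(\varepsilon),\qquad 0\le i\le k .$$

Apply $T_{\mathsf{eb}^k}$ to the second equation of (7). Since $Z^k=Y$, the terms in $\eta$ and $\eta'$ cancel up to $O(\varepsilon)$. Thus (18) gives $w_{k,0}=O(\varepsilon)$.

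Next put $W_i=(Z-I)w_{i,0}$, and apply $T_{\mathsf{eb}^i}$ to the first equation of (7). For $i<k$,

$$-(Z^i+\dots+Z^{k-1})W_i=(Z^i-Z^k)w_{i,0}=W_{i+1}+O(\varepsilon).$$

By (11), the sum of powers differs from $(k-i)I$ by at most $(k-i)/4$ in norm. Hence

$$\|W_i\|\le\frac4{3(k-i)}\big(\|W_{i+1}\|+O(\varepsilon)\big).$$

The factor is $4/3$ for $i=k-1$ and at most $2/3$ for smaller $i$. Since $W_k=O(\varepsilon)$, we get $W_0=O(\varepsilon)$, uniformly in $k$.

The last equation of (7) now gives $T_{\mathsf z}v_\ast=O(\varepsilon)$. By Lemma 2(iii),

$$X:=\log g_\ast=(-v_\ast)\ast(v_\ast+T_{\mathsf z}v_\ast)=O(\varepsilon).$$

Lemma 2(i) and Step 1 give $d^2(x_+,o)=O(E_k)$.

Moreover, $s_og_\ast^{-1}s_o=\operatorname{Exp}X'$ with $X'=X_{\mathfrak p}-X_{\mathfrak k}$, and $(-X')\ast X=2X_{\mathfrak k}+O(\|X\|^2)$. Lemma 2(i) therefore gives $d(\hat x_+,\hat x_-)=O(\varepsilon^2)$. This proves (ii) for large $K$.

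**Case 2.** Suppose that $k\in S$. Let the machine halt after $j_0$ steps in the configuration $\Gamma$.

**Step 6.** We solve (5)–(7) exactly, with $Y=Z^k$ and $v_\ast\ne0$.

Consider real functions $\phi(\alpha,\beta,j)$, where $\alpha,\beta$ are words in $\Sigma_1,\Sigma_2$ and $j\ge0$ is an integer. Define

$$(T_a\phi)(\alpha,\beta,j)=\begin{cases}\phi(\alpha a,\beta,j),&a\in\Sigma_1,\\ \phi(\alpha,\beta a,j),&a\in\Sigma_2,\\ \phi(\alpha,\beta,j+1),&a=\mathsf t.\end{cases}$$

Let $Z=\mu I$ and $Y=\mu^kI$, with $\mu>1$. Operators from different classes commute.

Set $v_q(\alpha,\beta,j)=1$ if $j\le j_0$ and the run from $(q,\alpha,\beta)$ reaches $\Gamma$ in exactly $j_0-j$ steps. Otherwise set it to $0$. Then (5) holds, because the machine is deterministic and no instruction applies to $\Gamma$. Each configuration has finitely many predecessors, so $v_q$ has finite support.

Define $\omega_k=1$, $\omega_i=0$ for $i>k$, and determine the earlier terms from

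$$(\mu^i-\mu^k)\omega_i=(\mu-1)\omega_{i+1}. \tag{19}$$

Then $\omega_0\neq0$, and (19) holds for all $i\ge0$.

Each triple is uniquely of the form $(\alpha_0\mathsf b^i,\beta_0\mathsf c^l,j)$, where $\alpha_0$ does not end in $\mathsf b$ and $\beta_0$ does not end in $\mathsf c$. For fixed $(\alpha_0,\beta_0,j)$, put

$$r_i=v_{q_0}(\alpha_0\mathsf b^i,\beta_0,j),\qquad \nu_k=0,\qquad \nu_i=\frac{r_i-r_k\omega_i}{\mu^i-\mu^k}\quad(i\ne k).$$

At $(\alpha_0\mathsf b^i,\beta_0\mathsf c^l,j)$, assign the values

$$w=r_k\omega_{i+l},\qquad w'=\mu^ir_k\omega_{i+l},\qquad\eta=\nu_{i+l},\qquad\eta'=\mu^i\nu_{i+l}.$$

Equations (6) follow directly. The first two equations of (7) only involve triples with $l=0$. There they follow from (19) and from $r_k\omega_i+(\mu^i-\mu^k)\nu_i=r_i$. Set $v_\ast=T_{\mathsf{ef}}w$. Since $v_{q_0}(\mathsf{eb}^k,\mathsf f,0)=1$,

$$v_\ast(\emptyset,\emptyset,0)=w(\mathsf e,\mathsf f,0)=\omega_0\ne0 .$$

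All these functions vanish when $|\alpha|+|\beta|+j>\ell$, for some $\ell$ independent of $\mu$. The space $\mathcal W$ of functions with this property is finite dimensional and invariant under the $T_a$. Extend the solution to the elementary system.

**Step 7.** We realize this solution near the identity of $\mathbb P_N$, where $N=\dim\mathcal W+1$.

For $\rho>0$, give $\mathcal W$ the norm

$$\|\phi\|^2=\sum\rho^{-2(|\alpha|+|\beta|+j)}\phi(\alpha,\beta,j)^2 .$$

Then $\|T_a\|\le\rho$ for $a\ne\mathsf y,\mathsf z$. In an orthonormal basis, put

$$g_a=\begin{pmatrix}I+T_a&0\\0&1\end{pmatrix},\qquad h_v=\begin{pmatrix}I&v\\0&1\end{pmatrix}.$$

These matrices satisfy all the relations. Take $\rho$ and $\mu-1$ small, and then multiply all the vectors $v$ by one small positive number. The matrices become as close to $I$ as we wish.

Take $o=I$ and $p_1=g_{\mathsf y}$, which is positive definite. Then $p_0=p_1^{1/k}=g_{\mathsf z}$. Obtain the other $p_i$ by applying Lemma 3 to the remaining generators, and set $o_i=p_i^{1/\delta}$. By (4), the isometries built from these free points are the actions of the matrices above.

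The exact list $\mathbf x=\hat{\mathbf x}$ therefore has $E_k(\mathbf x)=0$, and it is arbitrarily close to $(I,\dots,I)$. Finally,

$$g_\ast=\begin{pmatrix}I&(\mu-1)v_\ast\\0&1\end{pmatrix},\qquad x_+=g_\ast g_\ast^T,\qquad x_-=g_\ast^Tg_\ast .$$

Since $v_\ast\ne0$, we have $x_+\ne I$ and $x_+\ne x_-$. This proves (iii). □

We turn to convergence. A symmetric matrix $B=(b_{ij})$ with zero row sums defines the operator $(B\mathbf x)_i=\sum_jb_{ij}(x_j-x_i)$ on $H^m$. Its manifold version is the vector field

$$(A_B\mathbf x)_i=\sum_jb_{ij}\exp_{x_i}^{-1}x_j$$

on $M^m$. This field vanishes at every *constant point* $(p,\dots,p)$.

**Theorem 2.** *Assume (C1). There is a symmetric $m\times m$ matrix $B(k)$ with zero row sums, whose entries are integer polynomials of degree at most two, with the following properties.*

*(i) $B(k)$ is positive semidefinite for every $k\ge1$. In Hilbert spaces, (3) with small admissible steps converges to a zero of $A_{B(k)}$ from every starting point.*

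*(ii) If $k\notin S$, then (3) for $A_{B(k)}$ is locally convergent at the constant points, on every $M$ satisfying (C2).*

*(iii) If $k\in S$, this fails on some $\mathbb P_N$. There are starting points arbitrarily near $(I,\dots,I)$ from which all sequences with small admissible steps leave a fixed ball around $(I,\dots,I)$.*

**Proof.** Put $b_{ij}=b_{ji}=-2a_{ij}(k)$ for $i<j$, and choose the diagonal so that the row sums vanish. Then $A_{B(k)}=\nabla Q_k$.

By Theorem 1(i), $B(k)$ is positive semidefinite. In a Hilbert space, a step multiplies the component of eigenvalue $b$ by $1-\lambda_nb+\lambda_n^2b^2$. This proves (i).

The function $Q_k$ and its gradient vanish at constant points. If $k\notin S$, Theorem 1(ii) and rescaling show that $Q_k\ge0$ near them, so Lemma 5(i) gives (ii). If $k\in S$, Theorem 1(iii) and Lemma 5(ii) give (iii). □

In Theorem 2 the method is fixed and the operator varies. In the next theorem the method varies, and we ask whether it solves all pseudomonotone problems.

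> **Algorithm 1: A proximal method with auxiliary points**
>
> **Initialization:** Fix $k\ge1$ and $\lambda,h>0$. Choose $\mathbf x^0\in M^m$ and $z_0\in M$.
>
> **Step 1.** Compute $\hat x^n_+$ and $\hat x^n_-$ from the free entries of $\mathbf x^n$, and put
> $$u_n=\exp_{z_n}\big(\exp_{z_n}^{-1}\hat x^n_+-\exp_{z_n}^{-1}\hat x^n_-\big).$$
>
> **Step 2.** Choose $z_{n+1}\in C$ such that
> $$\langle\lambda Az_{n+1}-\exp_{z_{n+1}}^{-1}u_n,\ \exp_{z_{n+1}}^{-1}y\rangle\ge0,\qquad\forall y\in C. \tag{20}$$
>
> **Step 3.** Obtain $\mathbf x^{n+1}$ from $\mathbf x^n$ by one step of (3) for $\nabla E_k$, with step size $h$. Increase $n$ by one and return to Step 1.

**Theorem 3.** *Assume (C1). Algorithm 1 is well defined under (C2) and (C3), and the following hold.*

*(i) In Hilbert spaces, $\{z_n\}$ is a sequence of the proximal point method, for every $k$.*

*(ii) If $k\notin S$, then every $M$ satisfying (C2) has a number $h_0>0$, depending on $M$ and $k$, with the following property. Whenever $h\le h_0$ and $\operatorname{diam}\mathbf x^0\le h_0$, the sequence $\{z_n\}$ converges to a point of $\Omega$, for every problem satisfying (C3) and all $z_0,\lambda$.*

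*(iii) If $k\in S$, then some $M=\mathbb P_N$ has points $\mathbf x^0$ of arbitrarily small diameter for which $\{z_n\}$ does not converge to a solution of any problem satisfying (C3) with $C=M$, whatever $z_0,\lambda,h$ are.*

**Proof.** A continuous field on a nonempty compact geodesic convex set has a solution of (2) [5]. Fix $p\in\Omega$ and $R>d(u_n,p)$, and solve (20) on $C\cap\bar B(p,R)$. Taking $y=p$ and using pseudomonotonicity gives

$$\langle\exp_{z_{n+1}}^{-1}u_n,\exp_{z_{n+1}}^{-1}p\rangle\le0 .$$

Since $\exp_{z_{n+1}}^{-1}$ is nonexpansive,

$$d^2(z_{n+1},p)+d^2(z_{n+1},u_n)\le d^2(u_n,p). \tag{21}$$

Thus $z_{n+1}$ lies in the open ball, and so solves (20) on all of $C$. The same calculation gives (21) for every solution of (20) and every $p\in\Omega$; compare [8].

(i) By Theorem 1(i), $u_n=z_n$.

(ii) Rescaling the metric does not change the iterates, so we may assume that the curvature is at least $-1$. Apply Lemma 5(i) to $E_k$. By homogeneity, there is $h_0$ such that $\operatorname{diam}\mathbf x^n\le1$ for all $n$ and $\sum E_k(\mathbf x^n)<\infty$. Lemma 1 and Theorem 1(ii) give

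$$\sum_nd(u_n,z_n)\le\sum_nd(\hat x^n_+,\hat x^n_-)\le K\sum_nE_k(\mathbf x^n)<\infty .$$

By (21), $d(z_n,p)$ converges for every $p\in\Omega$, and $d(z_{n+1},u_n)\to0$. The bounded sequence $\{z_n\}$ has a cluster point $z$. Passing to the limit in (20) shows that $z\in\Omega$. Taking $p=z$ gives $z_n\to z$.

(iii) Take $\mathbf x^0$ from Theorem 1(iii). It minimizes $E_k$, so $\mathbf x^n=\mathbf x^0$ for all $n$. For $C=M$, (20) reads $\exp_{z_{n+1}}^{-1}u_n=\lambda Az_{n+1}$. If $z_n\to z\in\Omega$, then $Az=0$ and hence $u_n\to z$. Step 1 then gives $\exp_z^{-1}\hat x_+=\exp_z^{-1}\hat x_-$, a contradiction. □

**Corollary 1.** *Let $S$ be recursively enumerable but not recursive, and consider the conclusion of part (ii) of any one of Theorems 1–3. No algorithm decides, given $k$, whether it holds. No sound, recursively enumerable system of rules proves it for all $k$ for which it is true. Both assertions remain valid if $M$ ranges only over the manifolds $\mathbb P_N$.*

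**Proof.** In each case the conclusion holds exactly for $k\notin S$, and the complement of $S$ is not recursively enumerable. □

**Remark 1.**

1. No effective list of comparison lemmas, added to those used in [1], can yield all the valid estimates (9), even with the number of points fixed.
2. Hilbert space estimates are often repaired by constants that depend on curvature and diameter, as in [9]. In Theorem 1(iii), $E_k=0$, so no larger constant in place of $K$ can help, even one that depends on the dimension.
3. For arbitrary CAT(0) spaces, non-embeddability of a finite rational metric can be certified by a finite search [13]. For the manifolds $\mathbb P_N$, by contrast, the nonexistence of a small configuration with $E_k=0$ and $x_+\ne o$ cannot always be certified.
4. The estimates (9) have nontrivial equality cases, and this is necessary. If $Q\ge c\sum d^2(x_i,x_j)$ in Hilbert spaces with $c>0$, then $Q\ge0$ on small balls of any Hadamard manifold, because the exponential map is nearly isometric there.

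## 4. Application to Constrained Convex Minimization Problem

To minimize a differentiable function $F$ over $C$ through (2), one takes $A=\nabla F$ and checks that $F$ is geodesic convex or that $\nabla F$ is pseudomonotone [1,5]. We show that neither check is decidable, uniformly in the dimension. No bound on the diameter is needed here. The idea of reducing nonnegativity to convexity by adding a convex term comes from the NP-hardness proof in [23].

Fix $p\in M$. For $(\mathbf x,y)\in M^m\times M$, put

$$\sigma=\sum_id^2(x_i,p),\qquad\Delta=d^2(y,p),\qquad U=1+\sigma+\Delta^2,$$

$$\widetilde Q_k=Q_k+4\sigma\,d^2(x_+,o),\qquad F_k=\widetilde Q_k\,\Delta+K'k^2U^3 .$$

Thus $F_k$ is a polynomial of degree six in squared distances.

**Theorem 4.** *Assume (C1). For a sufficiently large integer $K'$, depending only on the machine, the following hold.*

*(i) $F_k$ is convex in every real Hilbert space, for every $k$.*

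*(ii) If $k\notin S$ and $M$ satisfies (C2) with curvature at least $-1$, then $F_k$ is geodesic convex on all of $M^{m+1}$. In particular, $\nabla F_k$ is pseudomonotone.*

*(iii) If $k\in S$, then $\nabla F_k$ is not pseudomonotone on some $\mathbb P_N^{m+1}$. Moreover, for some closed geodesic convex $C$, problem (2) has a solution that does not minimize $F_k$ on $C$.*

*Hence it is undecidable whether a given integer polynomial in squared distances is geodesic convex on the positive definite matrices of all sizes. The same is true for pseudomonotonicity of its gradient.*

**Proof.** In cases (i) and (ii), $\widetilde Q_k\ge0$ everywhere. Indeed, if $\sigma\le1/4$, then $\operatorname{diam}\mathbf x\le1$ and Theorem 1 applies. If $\sigma\ge1/4$, then $\widetilde Q_k\ge Kk^2E_k\ge0$.

Differentiate along a geodesic whose velocity in the $\mathbf x$ variables is $u$. Let $\varphi$ be a squared distance between two of $x_1,\dots,x_m,p$. It is jointly convex. By Hessian comparison, each diagonal block of its Hessian has norm at most $2(1+\sqrt\varphi)$. Hence

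$$\varphi=O(U),\qquad\varphi'=O(U^{1/2}|u|),\qquad\varphi''=O(U^{1/2}|u|^2).$$

It follows that $\widetilde Q_k'=O(k^2U^{3/2}|u|)$ and $\widetilde Q_k''=O(k^2U^{3/2}|u|^2)$. Since $\widetilde Q_k\Delta''\ge0$ and $\Delta\le U^{1/2}$, there is a constant $c$, depending only on the machine, such that

$$(\widetilde Q_k\Delta)''\ge-ck^2U^2\big(|u|^2+\Delta'^2\big).$$

On the other hand, $\sigma''\ge2|u|^2$ and $(\Delta^2)''\ge2\Delta'^2$. Therefore

$$(U^3)''\ge6U^2\big(|u|^2+\Delta'^2\big).$$

Any $K'\ge c/6$ proves (i) and (ii).

For (iii), we may take $p=I$ by homogeneity. Choose $\mathbf x$ from Theorem 1(iii) with $\sigma<1/4$, so that $\widetilde Q_k(\mathbf x)<0$. On $C=\{\mathbf x\}\times\mathbb P_N$ we have $F_k=\psi(\Delta)$ for a polynomial $\psi$ with $\psi'(0)=\widetilde Q_k(\mathbf x)<0$.

Let $\xi=(\mathbf x,I)$ and $\xi'=(\mathbf x,y)$. Then $\langle\nabla F_k(\xi),\exp_\xi^{-1}\xi'\rangle=0$ for all $y$, so $\xi$ solves (2). But for $y\ne I$ near $I$,

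$$F_k(\xi')<F_k(\xi),\qquad\langle\nabla F_k(\xi'),\exp_{\xi'}^{-1}\xi\rangle=-2\Delta\psi'(\Delta)>0 .$$

This proves (iii). The final assertion follows by choosing $S$ non-recursive. □

## 5. A Numerical Example

We illustrate Steps 6 and 7 of the proof of Theorem 1 in exact arithmetic.

**Example 1.** Take the machine with no instructions, $k=3$ and $\mu=2$. The machine halts at once, so $v_{q_0}$ is the indicator of $(\mathsf{eb}^3,\mathsf f,0)$. Only $(\alpha_0,\beta_0,j)=(\mathsf e,\mathsf f,0)$ contributes. Table 1 lists the resulting sequences.

**Table 1.** The solution of (6) and (7) for $k=3$ and $\mu=2$.

| $i$ | $2^i-8$ | $r_i$ | $\omega_i$ | $\nu_i$ |
|---|---|---|---|---|
| 0 | −7 | 0 | −1/168 | −1/1176 |
| 1 | −6 | 0 | 1/24 | 1/144 |
| 2 | −4 | 0 | −1/4 | −1/16 |
| 3 | 0 | 1 | 1 | 0 |
| 4 | 8 | 0 | 0 | 0 |

Each row satisfies $\omega_i+(2^i-8)\nu_i=r_i$. The term in $\nu_i$ disappears only for $i=3$, so only this input ties $w$ to the run of the machine.

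The matrix $g_\ast$ is a shear of size $t=\|v_\ast\|>0$ in one plane. The eigenvalues of $g_\ast g_\ast^T$ other than $1$ are $e^{\pm2\operatorname{arsinh}(t/2)}$. Hence

$$E_3(\mathbf x)=0,\qquad Q_3(\mathbf x)=-8\operatorname{arsinh}^2(t/2)<0,$$

although $Q_3\ge0$ in every Hilbert space. The value $\mu=2$ keeps the numbers simple. Arbitrarily small configurations require $\mu$ near $1$.

## 6. Conclusions

There is no complete effective rule for transferring results on variational inequalities from Hilbert spaces to the class of symmetric Hadamard manifolds. The obstruction already appears in local convergence of the extragradient method for the manifold versions of linear monotone operators. It also appears in convergence of a proximal method for pseudomonotone problems, with auxiliary points started close together, and in the hypotheses of convexity and pseudomonotonicity themselves.

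These theorems concern statements made for all dimensions at once, which is how convergence theorems in this area are usually stated. They do not give undecidability on one fixed manifold, and they neither use nor settle the convergence theorem of [1]. We also leave open whether Theorem 1(ii) has an analogue with no bound on the diameter, or for Hadamard manifolds without symmetry.
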